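# Beyond Rank One: Lower Bounds for Predicting the Implicit Bias of Softmax Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient on softmax logits approaches the Nash set of a symmetric zero-sum game under *flat dominance*, or when an interior equilibrium exists. Under flat dominance, an explicit formula gives the selected equilibrium if the payoff block between retained and dominated actions has rank one. We show that this result cannot be extended to rank two, for step sizes at most one. First, already with five actions, **no formula** definable in an o-minimal structure gives the selected equilibrium, even for almost every initialization. This excludes every rule built from arithmetic, exponentials, logarithms and finite-dimensional optimization. Second, with payoffs written in binary, predicting the selection is **PSPACE-hard**, even from the uniform policy and with only two retained actions. Both results hold for the high-resolution flow and for the discrete algorithm. Third, for the flow in games with an interior equilibrium, computing the limit to polynomially many bits is PSPACE-hard. On those same games, the limit of optimistic multiplicative weights solves a convex program.

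## 1 Introduction

**Equilibrium Selection under Softmax.** When a game has many equilibria, the one that a learning algorithm reaches is its *implicit bias*. A useful description of this bias lets us find the limit without running the algorithm. For example, if a symmetric zero-sum game has a full-support equilibrium, optimistic multiplicative weights (OMWU) converges to the KL projection of its initial policy onto the Nash set (Chen et al., 2025).

Anonymous (2026) studies the same question for Euclidean extragradient on softmax logits. That paper proves convergence of the high-resolution flow to the Nash set in two regimes: games with an interior equilibrium, and games with flat dominance. In the second regime, convergent trajectories select a vertex for almost every initialization. The vertex is identified when the cross block is $B=ab^\top$: it maximizes $\theta_i(0)+\log b_i$. No rule is given for higher rank, or for the interior regime.

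**The Role of Dominated Actions.** The rank-one rule ignores how dominated actions play against each other. So does the boundary system that governs the late dynamics at any rank. One might therefore expect a comparable rule in general. However, dominated actions can cycle among themselves for a long time before they vanish. We show that this transient can run a reversible circuit, and that a rank-two cross block can record its output.

**Our Research Question and Results.** We ask:

> *How far beyond rank one can the equilibrium selected by softmax extragradient be predicted?*

**Flat Dominance (Section 3).** Prediction fails at rank two. With five actions, the selected vertex can alternate arbitrarily often along a line of initializations (**Theorem 3.1**). This unconditionally excludes closed-form rules (**Corollary 3.2**). When the number of actions grows and payoffs are written in binary, prediction is PSPACE-hard (**Theorem 3.3**). The hard cross blocks have just two columns, which agree up to an exponentially small relative error. These results cover the flow and the discrete algorithm, for every step size $\gamma\in(0,1]$.

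**Interior Equilibria (Section 4).** For the flow with any fixed $\gamma\in(0,1]$, it is PSPACE-hard to decide which of two actions has the larger limiting probability (**Theorem 4.1**). The two probabilities may be exponentially close. Unless P = PSPACE, this separates softmax extragradient from OMWU on identical games and initializations.

**Notation.** We write $\|A\|_{\max}=\max_{k,j}|A_{kj}|$, and $|X|=\sum_kX_k$ for a nonnegative vector $X$. The simplex is $\Delta_K$, with vertices $e_k$. Constants in $O,\Omega,\Theta$ are absolute.

## 2 Problem Setup

**Games.** Let $A\in\mathbb R^{K\times K}$ be a skew-symmetric loss matrix. Its symmetric Nash equilibria are the $q\in\Delta_K$ with $Aq\ge0$.

**Assumption 1** (Flat dominance; Anonymous, 2026)**.** *The actions split into nonempty sets $\mathcal I$ (retained) and $\mathcal L$ (dominated), with $A_{\mathcal I,\mathcal I}=0$ and every entry of $B:=A_{\mathcal L,\mathcal I}$ positive.*

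The equilibria are then exactly the policies supported on $\mathcal I$.

**Dynamics.** Let $p(\theta)$ be the softmax of $\theta$, and let $g(\theta)=p(\theta)\odot Ap(\theta)$. Self-play extragradient and its high-resolution flow are

$$\theta_{n+1}=\theta_n-\gamma\, g\big(\theta_n-\gamma g(\theta_n)\big),\tag{EG}$$

$$\dot\theta=-g(\theta)+\tfrac\gamma2\,\mathrm Dg(\theta)\,g(\theta).\tag{Flow}$$

Throughout, $0<\gamma\le1$. All our games have $\|A\|_{\max}\le1/100$, so they meet the step-size conditions of Anonymous (2026).

We use one theorem of that paper, its Theorem 3.1: *if $Aq=0$ for some full-support policy $q$, then every trajectory of (Flow) converges to finite logits whose policy is an equilibrium.*

## 3 Lower Bounds under Flat Dominance

Call $A$ a **rank-two game** if it satisfies Assumption 1 with $\mathcal I=\{1,2\}$, $\operatorname{rank}B=2$ and $\|A\|_{\max}\le1/100$. Its Nash set is the segment from $e_1$ to $e_2$.

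### 3.1 No Closed-Form Rule for Five Actions

**Theorem 3.1** (Unbounded Alternation)**.** *For every $n$ there are a rank-two game with five actions and numbers $\tau_1>\dots>\tau_{2n}$ with the following property. For every $\gamma\in(0,1]$, start (Flow) or (EG) sufficiently near $\theta(0)=\tau_i(e_1+e_2)$. Then the policy converges to $e_1$ if $i$ is odd, and to $e_2$ if $i$ is even.*

The two retained actions have equal initial logits all along this line. Moving along it changes how long the dominated actions survive.

An expansion of the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. The real field with exponentiation is an example (Wilkie, 1996). It defines every rule written with arithmetic, $\exp$, $\log$, comparisons and quantifiers over real numbers. These include the rank-one rule, KL projections, and minimization over the Nash set of any regularizer so written.

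**Corollary 3.2** (No Formula)**.** *Fix $\gamma\in(0,1]$ and either dynamics. Let $\mathcal R$ be a set of pairs $(A,\theta(0))$ with $K=5$, definable in an o-minimal expansion of the real field. Then for some rank-two game $A$, the slice $\mathcal R_A$ differs from the basin of $e_1$ on a set of positive measure.*

### 3.2 No Efficient Rule

**Theorem 3.3** (Rank Two ⇒ PSPACE-Hardness)**.** *Consider rational rank-two games, written in binary, with $|B_{j1}/B_{j2}-1|\le2^{-K}$ for all $j$. Suppose we are promised that the policy converges to $e_1$ or $e_2$, with the same limit for (Flow), for (EG), and for all $\gamma\in(0,1]$. Deciding the limit is PSPACE-hard in each of these settings:*

1. *The initial policy is uniform.*
2. *The initial policy is a rational input, and every entry of $200A$ is within $2^{-K}$ of $\{0,\pm1\}$.*

The games in part 1 have payoffs on exponentially different scales. Part 2 shows that hardness also occurs when the dominance margin and the effective step size $\gamma\|A\|_{\max}$ are both constant.

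### 3.3 Proof Overview

Write $v_k=d_ke^{-\theta_k}$ for fixed weights $d_k$. In these coordinates both dynamics read

$$v=v(0)+GX-Y.$$

Here $G$ is a rescaling of $A$, $X_k$ measures how much action $k$ has been played, and $Y$ is the extragradient correction. The product $\prod_kv_k$ is conserved. We make it tiny, so that some $v_k$ is always nearly zero. Almost all play then goes to such actions, and the dynamics imitates best response.

We arrange the dominated actions in a cycle of layers, each beating its predecessor. This cycle is a clock. Small payoff differences encode a memory vector $z$. The memory decides which action in the current layer is played, and playing that action translates $z$. Because the updates are translations, errors grow only polynomially in the number of steps (**Lemma B.2**). Polynomially many bits therefore suffice for exponentially many steps.

Skew-symmetry creates an obstacle: an action that reads one memory coordinate must move a conjugate coordinate. We use five consecutive layers whose side effects cancel (**Lemma C.2**).

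Meanwhile $v_1$ and $v_2$ count down at almost equal rates, and their difference tracks one memory coordinate. The first to approach zero is selected permanently (**Proposition C.1**). Appendices B and C give the proofs.

## 4 A Lower Bound with an Interior Equilibrium

**Theorem 4.1** (Interior Equilibrium ⇒ PSPACE-Hardness)**.** *Fix $\gamma\in(0,1]$. For a rational game with a full-support equilibrium, written in binary, let $p^\infty$ be the limit of (Flow) from the uniform policy. Deciding whether $p_1^\infty>p_2^\infty$ is PSPACE-hard. This holds even if $|p_1^\infty-p_2^\infty|\ge2^{-\operatorname{poly}(n)}$, where $n$ is the input length.*

*Proof Sketch.* No action vanishes now, so the circuit's actions eventually return and may overwrite the memory. We store the answer in the correction $Y$ instead. When the computation ends, actions 1 and 2 jointly play "rock" in a long rock–paper–scissors cycle. The correction amplifies $v_2-v_1$ on every rotation. Eventually this gap exceeds the total influence that the rest of the game can ever have on it, and its sign is fixed. See Appendix D. □

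**Comparison to Chen et al. (2025).** On these games, OMWU with a small step size converges from the uniform policy to the maximum-entropy equilibrium. This point solves a strongly convex program over a rational polytope. The ellipsoid method computes $n$ bits of it in polynomial time (Grötschel et al., 1988).

Anonymous (2026) notes that its own comparison with OMWU involves different equilibrium assumptions. Theorem 4.1 holds the game and the initialization fixed, so the difference in complexity is due to the dynamics.

## 5 Conclusion

Rank one is the largest rank of $B$ for which flat dominance admits a general closed-form selection rule. Unless P = PSPACE, no efficient rule covers rank two either. In the interior regime, guaranteed convergence likewise does not make the flow's limit efficiently computable to high precision.

These are worst-case results, and the hardness proofs use payoffs with polynomially many bits. We do not prove membership in PSPACE. Three questions remain open: hardness for payoffs exactly in $\{0,\pm1\}$, hardness of constant-accuracy prediction in the interior regime, and definability for four actions.

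## References

- G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
- Anonymous. Convergence and implicit bias of softmax extragradient flow in bilinear zero-sum games. Submission to ICLR 2027, 2026.
- J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. arXiv:1903.01720, 2019.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 17, 1973.
- V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- S. Chen, R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Unregularized linear convergence in zero-sum game from preference feedback. arXiv:2512.24818, 2025.
- D. Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607, 2021.
- J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
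- E. Fredkin and T. Toffoli. Conservative logic. *Int. J. Theor. Phys.*, 21, 1982.
- P. W. Goldberg, C. H. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans. Econ. Comput.*, 1, 2013.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
- L. Leal. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308, 2026.
- G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. *Regul. Chaotic Dyn.*, 16, 2011.
- N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. arXiv:2005.06398, 2020.
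- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. arXiv:2012.05156, 2020.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

## A Detailed Comparison with Prior Work

**Softmax Extragradient.** The closest work is Anonymous (2026). From it we take logit conservation, the inverse weights $e^{-\theta_k}$, the divergence argument for the clock, and the linear Lyapunov function (its Lemmas E.1–E.3 and F.1). Our equation (6) adds a forcing term to the order-preservation identity behind its rank-one rule.

**Computation by Dynamics.** PSPACE-hardness is known for the solutions selected by Lemke–Howson and homotopy methods (Goldberg et al., 2013), the simplex method (Fearnley & Savani, 2015), and online gradient descent (Chatziafratis et al., 2019). Replicator dynamics in general matrix games is Turing complete (Andrade et al., 2022), and its basin probabilities can be noncomputable (Hirota, 2026). Our games are zero-sum, their Nash sets are easy to compute, and they lie in classes with global convergence guarantees.

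The Hamiltonian view of zero-sum learning appears in Ostrovski & van Strien (2011) for best response, and in Bailey & Piliouras (2019) for regularized learning. Computing with conservative dynamics goes back to Fredkin & Toffoli (1982). Clearing scratch space by uncomputation is due to Bennett (1973).

**Limits of Implicit-Bias Theory.** Razin & Cohen (2020) rule out norms as implicit regularizers in matrix factorization. Vardi & Shamir (2020) rule out data-independent regularizers for a ReLU neuron. Corollary 3.2 allows the rule to depend on the whole game and on the initialization. Leal (2026) studies solver-dependent equilibrium selection empirically.

## B Key Technical Lemmas

We interpolate the iterates of (EG) linearly in $\theta$. Identities between derivatives hold almost everywhere. The integer $H$ always exceeds a sufficiently large absolute constant.

### B.1 Play Coordinates

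Let $G$ be skew-symmetric, let $d>0$ and $\lambda>0$, and put

$$A_{kj}=\frac{\lambda G_{kj}}{d_kd_j},\qquad v_k=d_ke^{-\theta_k},\qquad Z=\sum_k\frac{d_k}{v_k},\qquad \alpha_k=\sum_j\frac{G_{kj}}{v_j}.$$

Assume $\zeta:=\|A\|_{\max}\le1/100$.

**Lemma B.1** (Play Coordinates)**.** *Along either dynamics there are locally Lipschitz functions $s,X,Y$, zero at time $0$ and with $\dot s>0$, such that:*

- *(a) $v=v(0)+GX-Y$;*
- *(b) $\dot s/2\le v_k\dot X_k\le2\dot s$ for all $k$;*
- *(c) $|\dot Y_k|\le4\zeta\,(1-\max_ip_i)\sum_j|G_{kj}|\dot X_j$;*
- *(d) $\prod_kv_k$ is constant, and $|X|\to\infty$.*

*For (Flow), we also have*

$$\dot s=\lambda/Z^2,\qquad g_k=\dot s\,\alpha_k/v_k,\qquad \dot Y_k=\tfrac\gamma2v_kg_k^2\ge0.\tag{1}$$

We call $X_k$ the *play* of action $k$.

*Proof.* Note that $|g_k|\le\zeta p_k(1-p_k)\le\zeta(1-\max_ip_i)$.

For (Flow), the derivative of $p_k$ in direction $g$ is $p_k(g_k-p^\top g)$. Hence

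$$\dot\theta_k=-\sum_jA_{kj}p_kp_j\Big(1+\gamma p^\top g-\tfrac\gamma2g_j-\tfrac\gamma2g_k\Big).$$

Define $s$ and $Y$ by (1), and set $\dot X_j=(1+\gamma p^\top g-\tfrac\gamma2g_j)\,\dot s/v_j$. We have $v_kA_{kj}p_kp_j=\dot sG_{kj}/v_j$ and $\dot Y_k=\frac\gamma2g_k\dot s\alpha_k$, so (a)–(c) follow.

For (EG), let bars denote values at the extrapolated point $\bar\theta$ of the current step. Set $\dot s=\gamma\lambda/\bar Z^2$ and $\dot X_j=\dot s/\bar v_j$. Then $\dot v_k=(v_k/\bar v_k)(G\dot X)_k$, so (a) holds with $\dot Y_k=(1-v_k/\bar v_k)(G\dot X)_k$. The points $\theta_n,\bar\theta,\theta(t)$ are within $2\zeta$ of one another in every coordinate. Their probabilities therefore agree within a factor $e^{4\zeta}$. This gives $|\theta_k(t)-\bar\theta_k|\le3\zeta(1-\max_ip_i(t))$, and hence (b) and (c).

Finally, $\sum_kg_k\equiv0$, so $\sum_k\theta_k$ is conserved. If $X$ were bounded, then (a) and (c) would bound $v$ above, and the product would bound it below. Then $\dot s$ and each $\dot X_k$ would stay above a positive constant, a contradiction. □

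### B.2 Programs

For $z=(x,y)\in\mathbb R^M\times\mathbb R^M$, let $Jz=(-y,x)$.

A **program** has a set $\mathcal L$ of actions, partitioned into $L\ge3$ nonempty layers indexed modulo $L$. Each action has a vector $w_k\in\mathbb R^{2M}$ with $\|w_k\|_1\le6$. Layer $0$ is a single action $o$, with $w_o=0$. There is an initial memory $z_0$ with $\|z_0\|_\infty\le1$. The *run* of the program is

$$k_n=\arg\max_{k\in\text{layer }n}w_k^\top z_n,\qquad z_{n+1}=z_n+Jw_{k_n}.$$

We require two properties:

- **(P1)** $w_k^\top Jw_j=0$ whenever $k$ and $j$ share a layer.
- **(P2)** Each maximizer $k_n$ exceeds the rest of its layer by at least $1$.

The *ideal play* $\hat X(r)$, for $r\ge0$, starts at zero and has derivative $e_{k_n}$ on $(n-\frac12,n+\frac12)$.

Given a play vector $X$, let $T_\ell$ be the total play of layer $\ell$. Define the memory and the clock by

$$z=z_0+\sum_jX_jJw_j,\qquad c_\ell=c^0_\ell+T_{\ell+1}-T_{\ell-1}.$$

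Here $c^0_0=0$, $c^0_{\pm1}=\frac12$, and all other $c^0_\ell$ equal $1$. Hats denote values along $\hat X$. At $r=n+\frac12$, the ideal clock is $0$ on layers $n,n+1$ and $1$ elsewhere. Consequently,

$$\hat c_n(n)=0,\qquad\hat c_{n+1}(n)=\tfrac12,\qquad \hat c_\ell\ge\tfrac12\text{ on }[n,n+1]\text{ for }\ell\ne n,n+1.\tag{2}$$

Set $\varepsilon=H^{-4}$ and $\delta=H^{-5}$. The **slack** of an action $k$ in layer $\ell$ is

$$c_\ell-\varepsilon w_k^\top z=(b+WX)_k,\qquad b_k=c^0_\ell-\varepsilon w_k^\top z_0,\qquad W_{kj}=C_{kj}-\varepsilon w_k^\top Jw_j.$$

Here $C_{kj}=\pm1$ if $j$ is in layer $\ell\pm1$, and $C_{kj}=0$ otherwise. The matrix $W$ is skew-symmetric. Also $b_o=0$, and all other $b_k$ lie in $[\frac14,2]$.

**Lemma B.2** (Simulation)**.** *Let $X$ be a nondecreasing Lipschitz path on a compact time interval, with $X(0)=0$ and $|X|\le2H$. Suppose that all slacks are at least $-\delta$, and that $\dot X_k=0$ whenever the slack of $k$ exceeds $\delta$. Then:*

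1. *$\|X-\hat X(|X|)\|_1=O(1/H)$ at all times.*
2. *The interval splits into at most $3H$ consecutive stages $n=0,1,\dots$, such that in stage $n$ only $k_n$ and $k_{n+1}$ can have slack at most $\delta$.*

*Proof.* Put $\kappa=80H^{-3}$. Since $\|z\|_\infty\le1+12H$, we have $|\varepsilon w_k^\top z|+\delta\le\kappa$. So $c_\ell\ge-\kappa$ always, and an action in layer $\ell$ can have slack at most $\delta$ only if $c_\ell\le\kappa$.

We construct times $t_n$, starting from $t_0=0$, with

$$\|T(t_n)-\hat T(n)\|_\infty\le n\kappa,\qquad\|X(t_n)-\hat X(n)\|_1\le2n^2\kappa.\tag{3}$$

For $n\le3H$ both bounds are $O(1/H)$. Since $|X|\le2H$, the construction stops before $n=3H$.

Given $t_n$, let $t_{n+1}$ be the first later time at which $T_{n+1}=\hat T_{n+1}(n+1)$. Stage $n$ runs until then, or to the end of the interval. Let $a$ and $a'$ be the play of layers $n$ and $n+1$ since $t_n$. Put $\kappa_n=(2n+1)\kappa$.

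**Step 1: Only two layers are played.** Consider the stage until some other layer has $c_\ell\le\frac14$. Up to then, only layers $n$ and $n+1$ are played, so

$$c_{n+1}=c_{n+1}(t_n)-a,\qquad c_n=c_n(t_n)+a'.$$

By (2), (3) and the definition of $t_{n+1}$, we have $a,a'\le\frac12+\kappa_n$. Moreover,

$$c_{n+1}\le\kappa\ \Rightarrow\ a\ge\tfrac12-\kappa_n,\qquad\quad c_n\le\kappa\ \Rightarrow\ a'\le\kappa_n.\tag{4}$$

Thus $(a,a')$ stays within $O(\kappa_n)$ of the broken line through $(0,0)$, $(\frac12,0)$ and $(\frac12,\frac12)$. So $T$ stays within $O(\kappa_n)$ of $\hat T([n,n+1])$. By (2), all other layers keep $c_\ell\ge\frac12-O(\kappa_n)>\frac14$. These conclusions therefore hold for the whole stage.

**Step 2: The correct actions are played.** Suppose $c_n\le\kappa$. By (3), (4) and (P1), every $k$ in layer $n$ has $w_k^\top z=w_k^\top z_n+O(1/H)$. By (P2), each $k\ne k_n$ in that layer has slack at least $-\delta+\varepsilon/2>\delta$. So all of $a$ is play of $k_n$.

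Suppose next that $c_{n+1}\le\kappa$. Then $a=\frac12+O(\kappa_n)$. Hence $z=z_{n+1}+O(1/H)$, apart from moves made by layer $n+1$. By (P1) and (P2) again, only $k_{n+1}$ in that layer can have slack at most $\delta$. This proves part 2.

**Step 3: The induction closes.** Layer $n+1$ is played in every left neighborhood of $t_{n+1}$, so $|c_{n+1}(t_{n+1})|\le\kappa$. Recall that $c_{n+1}=c^0_{n+1}+T_{n+2}-T_n$ and $\hat c_{n+1}(n+1)=0$. The new error in $T_n$ is therefore at most the old error in $T_{n+2}$ plus $\kappa$. The error in $T_{n+1}$ is zero, and all other errors are unchanged.

Also, $|a-\frac12|+|a'-\frac12|\le(3n+1)\kappa$ at $t_{n+1}$. This proves (3) for $n+1$.

Throughout the stage, $X$ is within $O(1/H)$ of some $\hat X(r)$. Since $|\hat X(r)|=r$ and $\hat X$ is 1-Lipschitz, part 1 follows. □

### B.3 From Programs to Games

Fix a program, a *readout* $\varphi\in[-1,1]^{\mathcal L}$, a *deadline* $h\in[1,H]$, and $0<\eta\le H^{-2}$. Write $S(r)=\varphi^\top\hat X(r)$. We define two skew-symmetric matrices $G$. Entries not determined below are zero.

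- The **flat matrix** has actions $\{1,2\}\cup\mathcal L$. It has $G_{\mathcal L,\mathcal L}=W$, and $G_{j1}=1+\eta\varphi_j$ and $G_{j2}=1$ for $j\in\mathcal L$.
- The **interior matrix** adds actions $3,4,5$. It has $G_{13}=G_{23}=G_{34}=G_{41}=G_{42}=1$, and $G_{k5}=-\sum_{j\ne5}G_{kj}$ for $k\ne5$.

Let $K$ be the total number of actions, and assume $H\ge10K$. Then $\|G\|_{\max}\le H$, and $\sum_j|G_{kj}|\le H$ for $k\ne5$. Put

$$\nu=H^{-8},\qquad\mu=H^{-23K},\qquad\lambda_0=\mu H^{-21},\qquad U=H^8/\lambda_0.$$

The initial state is

$$v_1=v_2=h,\qquad v_o=\mu,\qquad v_j=b_j\ \ (j\in\mathcal L\setminus\{o\}),\qquad v_3=v_4=1,\qquad v_5=U.$$

We use two scalings:

- **(S1)** Take $\lambda=\lambda_0$, $d_1=d_2\in[1,H]$, and $d_k=v_k(0)$ otherwise. Then $\zeta\le H^{-20}$. If $d_1=h$, the initial policy is uniform.
- **(S2)** For the flat matrix only, take $\lambda=1/200$ and all $d_k=1$.

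Conservation of the product gives

$$\min_{k\in\mathcal L\cup\{1,2\}}v_k\le H^{-20}\quad\text{whenever }v_k\ge v_k(0)/4\text{ for }k=3,4,5.\tag{5}$$

Indeed, the product over $\mathcal L\cup\{1,2\}$ is then at most $64H^22^K\mu\le H^{-20K}$. For the flat matrix the condition is vacuous.

**Lemma B.3** (Running to the Deadline)**.** *For either dynamics and either scaling, the first time $t_*$ with $\min(v_1,v_2)=\nu$ is finite. At that time,*

$$|X_{\mathcal L}|=h+O(1/H),\qquad\varphi^\top X_{\mathcal L}=S(h)+O(1/H),\qquad\|Y\|_\infty\le H^{-6},$$

*and $X_k=O(H^{-11})$ for every $k\notin\mathcal L$.*

*Proof.* Consider the maximal initial interval on which

$$v_1,v_2\ge\nu,\qquad|X_{\mathcal L}|\le2H,\qquad\|Y\|_\infty\le H^{-6},\qquad v_k\ge v_k(0)/4\ \ (k=3,4,5).$$

There the minimum in (5) is attained in $\mathcal L$. So Lemma B.1(b) gives $s\le4H^{-19}$. Each action therefore accumulates play at most $2s/\nu\le8H^{-11}$ while its $v_k$ is at least $\nu$. In particular $|X|$ is bounded, so the interval is finite by Lemma B.1(d).

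For $j\in\mathcal L$, let $\tilde X_j$ count only the play accumulated while $v_j<\nu$. Then $\|X_{\mathcal L}-\tilde X\|_1=O(H^{-10})$ and $v_{\mathcal L}=b+W\tilde X+O(H^{-6})$. So Lemma B.2 applies to $\tilde X$. Lemma B.1(a) also gives

$$v_1,v_2=h-|X_{\mathcal L}|+O(1/H),\qquad v_3,v_4=1+O(H^{-6}),\qquad v_5=U+O(H^2).$$

Hence neither the second condition nor the fourth can end the interval.

Consider the third condition. Under (S1), Lemma B.1(c) gives $\|Y\|_\infty=O(H^{-18})$.

Under (S2), use $|X|$ as the time variable. In stage $n$, all actions other than $k_n,k_{n+1}$ have $v_k\ge\nu$. Together they are played at rate $O(H^{-11})$. We have $W_{k_nk_{n+1}}=1+O(\varepsilon)$, and each $Y_k$ changes at rate at most $0.08$. So $v_{k_n}-v_{k_{n+1}}$ increases at rate at least $\frac12$. Both coordinates are therefore below $\nu$ for a duration of at most $4\nu$ in each stage. At all other times, $1-\max_ip_i\le KH^{-20}/\nu\le H^{-11}$. Lemma B.1(c) now gives $\|Y\|_\infty=O(H\nu+H^{-10})=O(H^{-7})$.

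Thus the first condition ends the interval. The stated estimates at $t_*$ follow from the display above and Lemma B.2. □

## C Proofs for Section 3

### C.1 The Deadline Determines the Limit

**Proposition C.1.** *Use the flat matrix with $\eta=H^{-2}$, either scaling, and either dynamics. If $S(h)\ge\frac12$, then $p\to e_1$. If $S(h)\le-\frac12$, then $p\to e_2$. The same limit is reached from all sufficiently close initializations.*

*Proof.* Suppose $S(h)\ge\frac12$. The other case follows by exchanging the roles of 1 and 2. At time $t_*$,

$$v_2-v_1=\eta\varphi^\top X_{\mathcal L}+Y_1-Y_2\ge\eta/4.$$

Hence $v_1=\nu$ and $v_2>4v_1$. The strict inequality persists under small changes of the initialization. We show that it forces $p\to e_1$.

By Lemma B.1(a),(c), both $-\dot v_1$ and $-\dot v_2$ always lie between $\frac12|\dot X_{\mathcal L}|$ and $2|\dot X_{\mathcal L}|$. Since $v_1$ stays positive, the total play of $\mathcal L$ after $t_*$ is at most $2v_1(t_*)$. So $v_2$ stays at least $v_2(t_*)-4v_1(t_*)>0$.

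Lemma B.1(d) now gives $X_1+X_2\to\infty$. Hence $v_j\to\infty$ for every $j\in\mathcal L$, again by (a) and (c). Conservation of the product forces $v_1\to0$. Since $p_k\propto d_k/v_k$, we obtain $p\to e_1$. □

If $\varphi$ is not constant, the flat matrix yields a rank-two game, with $B_{j1}/B_{j2}=1+\eta\varphi_j$.

### C.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Take three singleton layers, all $w_k=0$, and $\varphi=(1,-1,0)$. Then $S(3i+\frac12)=\frac12$ and $S(3i+2)=-\frac12$. Choose $H\ge3n+2$, and use (S1) with $d_1=d_2=1$. The game does not depend on $h$, and $\theta(0)=-(\log h)(e_1+e_2)$. Apply Proposition C.1 with $h=3i+\frac12$ and $h=3i+2$, for $i=1,\dots,n$. □

*Proof of Corollary 3.2.* We use two consequences of cell decomposition (van den Dries, 1998, Chapter 3). A definable null set is nowhere dense. The members of a definable family have a uniformly bounded number of connected components.

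Suppose $\mathcal R_A$ agrees almost everywhere with the basin of $e_1$, for every rank-two game $A$. Let $\mathcal R'_A$ be the closure of the interior of $\mathcal R_A$. This is again a definable family. By the first fact, $\mathcal R'_A$ contains every open ball in the basin of $e_1$. It misses every open ball in the basin of $e_2$.

By Theorem 3.1, the sets $\{\tau:\tau(e_1+e_2)\in\mathcal R'_A\}$ then have unboundedly many components. This contradicts the second fact. □

### C.3 Proof of Theorem 3.3

Encode bits as $\pm1$. A *gate* has the form $x_j\leftarrow x_jf(x_i,x_{i'})$, where $i,i',j$ are distinct and $f$ takes values $\pm1$. This includes the Toffoli gate and the identity.

Given a reversible circuit $F$, an input $x$, and $N$ in binary, computing $F^N(x)$ is $\mathrm{FP}^{\mathrm{PSPACE}}$-complete under functional many-one reductions (Eppstein, 2021, Observation 9 and Theorem 3). It follows that deciding the first bit of $F^N(x)$ is PSPACE-hard. To see this, keep the reduction's decoded answer in an extra bit. Uncompute that bit before each application of $F$ and recompute it afterwards, using clean scratch bits (Bennett, 1973).

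**Lemma C.2** (Compilation)**.** *From $(F,x,N)$ one can compute in polynomial time a program, a nonconstant readout $\varphi$ and an integer $h\ge1$ with $S(h)=\frac12(F^N(x))_1$. Moreover, there are actions $k,k'$ with $\varphi_k=\varphi_{k'}=0$ and $W_{k'j}-W_{kj}=4\varepsilon\varphi_j$ for all $j\in\mathcal L$.*

*Proof.* **Step 1: Instructions.** An *instruction* is an update $x_j\leftarrow x_j+\psi(x_Q)$. Here $Q$ is a triple of registers holding signs, $j\notin Q$, and $|\psi|\le2$. Between instructions, $y=0$.

We implement an instruction by five layers. Each has eight actions, indexed by $\sigma\in\{\pm1\}^3$. If initially $x_Q=\chi$, the run is as follows.

| Layer | $w_\sigma^\top z$ | Maximizer | $(x_Q,y_Q)$ afterwards |
|---|---|---|---|
| 1 | $\sigma^\top x_Q-\psi(\sigma)y_j$ | $\chi$ | $(\chi,\chi)$ |
| 2 | $2\sigma^\top y_Q$ | $\chi$ | $(-\chi,\chi)$ |
| 3 | $2\sigma^\top x_Q$ | $-\chi$ | $(-\chi,-\chi)$ |
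| 4 | $2\sigma^\top y_Q$ | $-\chi$ | $(\chi,-\chi)$ |
| 5 | $\sigma^\top x_Q$ | $\chi$ | $(\chi,0)$ |

Layer 1 also adds $\psi(\chi)$ to $x_j$, and nothing else changes. No layer reads both coordinates of a register, so (P1) holds. Every margin is at least $2$, and $\|w_\sigma\|_1\le6$.

**Step 2: Gates.** Add a scratch register $x_0$, initially $0$. Writing $f=f(x_i,x_{i'})$, a gate consists of three instructions:

$$x_0\leftarrow x_0+x_jf,\qquad x_j\leftarrow x_j+x_0(1-f),\qquad x_0\leftarrow x_0-x_j.$$

Their control triples are $(i,i',j)$, $(i,i',0)$ and $(i,i',j)$. The first writes the new bit to $x_0$. The second makes $x_j$ equal to it. The third clears $x_0$.

**Step 3: Readout.** Prepend to $F$ an identity gate with target $x_1$. Place the resulting layers after layer $0$, and let $z_0$ hold the input. One round of $L$ layers then applies $F$ once.

Let $\varphi_j$ be half the $x_0$-coordinate of $Jw_j$, so that $S=\hat x_0/2$. At $h=NL+2$, the scratch register holds $(F^N(x))_1$.

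Finally, take $k,k'$ in the fifth layer of an instruction with control register $0$. Choose them with signs $+1$ and $-1$ on that register, and equal signs elsewhere. They move only $y$, so $\varphi_k=\varphi_{k'}=0$. Also $W_{k'j}-W_{kj}=\varepsilon(w_k-w_{k'})^\top Jw_j=4\varepsilon\varphi_j$. □

*Proof of Theorem 3.3.* Apply Lemma C.2. Choose an admissible $H\ge\max(h,2^K)$ of polynomial bit length, and build the flat matrix with $\eta=H^{-2}$. All parameters have polynomial bit length. Use (S1) with $d_1=d_2=h$ for part 1, and (S2) for part 2. By Proposition C.1, the limit is $e_1$ if $(F^N(x))_1=1$, and $e_2$ otherwise. □

## D Proof of Theorem 4.1

Apply Lemma C.2, and choose an admissible $H\ge\max(h,1/\gamma)$ of polynomial bit length. Use the interior matrix with $\eta=U^{-10K}$, and (S1) with $d_1=d_2=h$. Then $\theta(0)=0$, and $A$ has polynomial bit length. By construction $G\mathbf 1=0$, so $Ad=0$. Thus $d/|d|$ is a full-support equilibrium.

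Let $D=v_2-v_1$. We show that $D$ eventually keeps the sign of $S(h)=\pm\frac12$.

**Step 1: Global bounds.** Since $\mathbf 1^\top G=0$, we have $\sum_k(v_k+Y_k)=|d|\le V:=2U$. By (1), $Y\ge0$. Also $\prod_kv_k=\prod_kd_k\ge4^{-K}$. Therefore, at all times,

$$U^{-2K}\le v_k\le V,\qquad|Y|\le V.$$

Extend $\varphi$ by $\varphi_1=\dots=\varphi_4=0$ and $\varphi_5=-\sum_{j\in\mathcal L}\varphi_j$. With $k,k'$ from Lemma C.2, the rows of $G$ satisfy

$$G_2-G_1=\eta\varphi^\top,\qquad G_{k'}-G_k=4\varepsilon\varphi^\top.$$

Put $\beta=\sum_j\varphi_j/v_j$ and $\Gamma=V/\varepsilon$. The first identity gives

$$D=\eta\varphi^\top X+Y_1-Y_2,\qquad\alpha_2=\alpha_1+\eta\beta.$$

The second identity, with Lemma B.1(a) and (1), gives $|\varphi^\top X|\le\Gamma$ and

$$\int_0^\infty\tfrac\gamma2\dot s^2\beta^2\,dt\le\frac1{8\varepsilon^2}\int_0^\infty\big(v_k\dot Y_k+v_{k'}\dot Y_{k'}\big)\,dt\le\Gamma^2.$$

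**Step 2: A large gap keeps its sign.** If $D>0$, Cauchy–Schwarz gives

$$\frac{\alpha_2^2}{v_2}=\frac{(\alpha_1+\eta\beta)^2}{v_1+D}\le\frac{\alpha_1^2}{v_1}+\frac{\eta^2\beta^2}{D}.$$

Hence $\dot Y_1-\dot Y_2\ge-\frac\gamma2\dot s^2\eta^2\beta^2/D$. Suppose $D=5\eta\Gamma$ at some time. As long as $D\ge\eta\Gamma$ afterwards, Step 1 yields

$$D\ge5\eta\Gamma-2\eta\Gamma-\eta\Gamma=2\eta\Gamma.$$

So $D\ge2\eta\Gamma$ forever. The case of negative $D$ is symmetric.

It remains to show that $|D|$ reaches $5\eta\Gamma$, and that it first does so with the correct sign. Steps 3–6 concern times up to that first hit. At such times $|D|\le U^{-9K}$, so $v_2/v_1\in[\frac12,2]$.

**Step 3: An equation for the gap.** Let $\Lambda(t)=\frac\gamma2\int_0^tg_1g_2$. By (1),

$$\dot Y_1-\dot Y_2=\tfrac\gamma2\big[g_1g_2D+(g_1+g_2)(v_1g_1-v_2g_2)\big],\qquad v_1g_1-v_2g_2=-\eta\dot s\beta.$$

Consequently,

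$$\dot D=\dot\Lambda D+\eta\sum_j\varphi_j\big(1+O(\zeta)\big)\dot X_j.\tag{6}$$

On $[0,t_*]$ we have $|\dot\Lambda|\le(\zeta/\nu)\sum_j|G_{2j}|\dot X_j$, so $\Lambda=O(H^{-10})$. Integrating (6) gives $|D|=O(\eta H)$ there, which is below $5\eta\Gamma$. With Lemma B.3, it also gives

$$e^{-\Lambda}D=\eta\big(S(h)+O(1/H)\big)\tag{7}$$

at time $t_*$.

Next, $\alpha_1\alpha_2=\alpha_1^2+\eta\alpha_1\beta$, where $|\alpha_1|,|\beta|\le HU^{2K}$. Also $Z\ge1$, since $\sum_k\theta_k=0$. So the second term contributes at most $\eta H^2U^{6K}\dot X_1$ to $|\dot\Lambda|$. As long as $|X|\le U$, we obtain

$$\Lambda=\int\frac{\gamma\lambda\,\alpha_1^2}{2Z^2v_1v_2}\,ds+O(1/U).\tag{8}$$

In particular $\Lambda\ge-1$. Hence (7) remains valid as long as $|X|\le U$ and the play of $\mathcal L\cup\{5\}$ since $t_*$ is $O(\nu)$.

**Step 4: The program stops.** Write $X_{12}=X_1+X_2$. Follow the trajectory from $t_*$ until the time $t_\circ$ at which $X_{12}=\frac12$.

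Suppose that $|X_{\mathcal L}|\le2H$ and that the condition in (5) holds. Then Lemma B.1 gives $s,X_3,X_4,X_5=O(H^{-19})$ and $\|Y\|_\infty=O(H^{-18})$. Thus

$$v_3=1-X_{12}+O(H^{-18}),\qquad v_4=1+X_{12}+O(H^{-18}),\qquad v_5=U+O(H^2).$$

One of $v_1,v_2$ equals $\nu$ at $t_*$ and must stay positive. So the play of $\mathcal L$ since $t_*$ is at most $2\nu$. The assumed conditions therefore persist, and $t_\circ$ is finite by Lemma B.1(d).

At $t_\circ$, the play of actions 1 and 2 has raised every $v_j$ with $j\in\mathcal L$ to at least $\frac13$. Also $\Phi:=v_1+v_3+v_4=2+O(\nu)$.

**Step 5: The cycle persists.** Use $r=|X|-|X(t_\circ)|$ as time, with primes for derivatives. Put $\xi=X'$ and $\xi_{12}=\xi_1+\xi_2$. We claim that for $0\le r\le H^6/\lambda$,

$$Y_1+Y_3+Y_4\le\tfrac12,\quad\text{and the play of }\mathcal L\cup\{5\}\text{ since }t_\circ\text{ is at most }\nu.\tag{9}$$

We assume (9) up to time $r$ and improve both bounds strictly.

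The sum of rows $1,3,4$ of $G$ vanishes on columns $1,\dots,4$. Hence $\Phi\in[1,3]$. Since $v_3$ and $v_4$ are bounded, Lemma B.1(a) gives

$$X_{12},\ X_3,\ X_4=r/3+O(1).$$

For $j\in\mathcal L$, we get $v_j\ge\frac14+\frac12(X_{12}-\frac12)=\Omega(1+r)$. Also $v_5\ge U/2\ge1+r$. Conservation of the product now gives $m:=\min(v_1,\dots,v_4)\le H^{-20}$.

By Lemma B.1(b), $\xi_j\le4m/v_j$ for every $j$. Since $\log U=O(H^2)$, the play of $\mathcal L\cup\{5\}$ since $t_\circ$ is $O(KH^{-20}\log U)=O(H^{-17})$. This improves the second bound in (9).

For the first bound, note that up to errors $O(1/H)$,

$$v_1'=v_2'=\xi_3-\xi_4,\qquad v_3'=\xi_4-\xi_{12},\qquad v_4'=\xi_{12}-\xi_3,\qquad\xi_{12}+\xi_3+\xi_4=1.$$

In particular, these four coordinates move at speed at most $2$.

Call a time a *corner time* if two of $v_1,v_3,v_4$ are below $\nu$. Suppose an interval of length $\frac14$ contains a time with $v_1,v_3<\nu$. Then $v_4\ge\frac14$ throughout the interval, so $\xi_4=O(H^{-20})$ and $(v_1-v_3)'\ge\frac12$. Such times therefore have measure at most $4\nu$ in the interval. The other two pairs are treated in the same way. So corner times have total measure $O(\nu(1+r))$.

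For $j\in\{1,3,4\}$, equation (1) and $Z\ge1/m$ give

$$Y_j'\le\lambda(m\alpha_j)^2\xi_j=O(\lambda).$$

Outside corner times there are two cases. If $v_j\ge\nu$, then $\xi_j=O(H^{-12})$. Otherwise every action $i$ with $G_{ji}\ne0$ has $v_i\ge\nu/2$, so $m\alpha_j=O(H^{-12})$. Hence $Y_j$ increases by at most $O(\lambda\nu(1+r))=O(H^{-2})$ after $t_\circ$. This improves the first bound and proves (9).

**Step 6: Each rotation amplifies the gap.** The function $\xi_{12}$ is continuous, and $X_{12}=r/3+O(1)$. So every interval of a sufficiently large constant length contains a time with $\xi_{12}\in[\frac14,\frac12]$. Let $m_0$ be the value of $m$ at such a time.

From $\xi_j\le4m/v_j$ we get $v_1,v_2=\Theta(m_0)$. Since $\Phi\ge1$, one of $v_3,v_4$ is at least $\frac13$. The other action then has $\xi_j\ge\frac13$, so its coordinate is $\Theta(m_0)$.

The speed bound preserves these orders of magnitude for a further duration $m_0/4$. During that period,

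$$|\alpha_1|=\big|1/v_3-1/v_4+O(H)\big|=\Theta(1/m_0),\qquad Z=O(H/m_0),\qquad s'=\Omega(m_0).$$

The last estimate follows from $1=\sum_j\xi_j\le2s'\sum_j1/v_j$. The integral in (8) therefore gains $\Omega(\gamma\lambda/H^2)$.

If $|D|$ stayed below $5\eta\Gamma$ until $r=H^6/\lambda$, there would be $\Omega(H^6/\lambda)$ disjoint such periods. This would give $\Lambda=\Omega(\gamma H^4)=\Omega(H^3)$. But (7) holds throughout by Steps 3–5, and $\log\Gamma=O(H^2)$. This is a contradiction. So $|D|$ reaches $5\eta\Gamma$, and by (7) it does so with the sign of $S(h)$.

**Step 7: The limit.** By Step 2, $D$ keeps that sign, and $|D|\ge2\eta\Gamma$ forever. The logits converge by Theorem 3.1 of Anonymous (2026). We have $p_1-p_2=hD/(Zv_1v_2)$ and $Z\le VU^{2K}$. Therefore $p_1^\infty-p_2^\infty$ has the sign of $(F^N(x))_1$, and

$$|p_1^\infty-p_2^\infty|\ge\frac{\eta\Gamma}{V^3U^{2K}}\ge U^{-13K}.$$

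Since $K\log U$ is polynomial in the input length, this proves the theorem. □
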